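# Strong chordality and the parametrisation of graphical VARMA models

Claude

*Autonomous unpublished manuscript*

SUMMARY

We study the stationary VARMA processes with nonsingular spectrum that have a given state dimension and obey a given partial correlation graph. The missing edges can be expressed, for every state dimension, as zero restrictions on a minimal state-space form of the inverse spectrum if and only if the graph is strongly chordal. For these graphs we construct a one-to-one echelon form and count its parameters. Decomposability is not enough: there is a decomposable graph whose model with three states has no rational parametrisation, even in countably many pieces. For Gaussian series of known order we derive chi-squared limits for deviances. These hold at every process within the echelon form and, for single-edge tests, at nondegenerate processes on arbitrary graphs.

*Some key words:* Decomposability; Deviance; Echelon form; Multivariate time series; Partial correlation graph; Strongly chordal graph.

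## 1 Introduction

To fit and compare graphical models one needs to know their free parameters. For independent Gaussian observations, decomposable graphs are particularly convenient. After a suitable numbering of the variables, their missing edges become vanishing coefficients in a system of recursive regressions (Wermuth, 1980).

For time series, Brillinger (1996) and Dahlhaus (2000) introduced partial correlation graphs, in which a missing edge stands for a vanishing partial spectral coherency. Fried & Didelez (2003) showed that decomposition and collapsibility carry over to these graphs. They also pointed out that selection by deviances was blocked by the lack of an estimation theory under the restrictions, even in parametric models. Nonparametric methods have since been given by Bach & Jordan (2004), Matsuda (2006) and Eichler (2008). Autoregressions were treated by Songsiri et al. (2010).

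Autoregressions, however, do not survive collapsing, since a subprocess usually acquires a moving-average part. The vector autoregressive moving-average (VARMA) processes of state dimension at most $n$ do survive it. Their graphical models have been approached through a scalar moving-average polynomial common to all components (Avventi et al., 2013; Zorzi, 2023). This representation reaches every process, but it embeds the model in a much larger one. With $k$ components and $e$ edges, each moving-average root costs $k+2e+1$ parameters. To our knowledge, neither the dimension nor a parametrisation of the graphical model of state dimension $n$ itself has been available.

In this paper we show that the role of decomposable graphs is taken over by the smaller class of *strongly chordal* graphs. These are exactly the graphs for which the missing edges always reduce to zero restrictions on a minimal state-space form of the inverse spectrum. For them we obtain a canonical form with free parameters. On a tree with at least three vertices and maximal degree $\Delta$, for example, a root costs at most $\Delta+2$ parameters, whatever the number of components. We also prove that no rational canonical form can cover all decomposable graphs.

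Some of the ideas have predecessors for constant matrices. Golumbic & Goss (1978) related elimination without fill-in to chordal bipartite graphs. Johnson & Miller (1997) showed that these are the patterns for which every matrix of rank $r$ is a sum of $r$ rank-one matrices obeying the pattern. Our necessity proof uses the same obstruction, a long chordless cycle. Sufficiency needs a different argument, because a rational matrix with multiple poles need not split into first-order terms. The negative result uses the von Staudt constructions familiar from Mnëv (1988), which Boege (2022) applied to Gaussian conditional independence.

Section 2 fixes the terminology. Section 3 contains the echelon form, the characterisation and the negative result. Estimation and selection are treated in Section 4 and illustrated in Section 5. Section 6 lists what remains open.

## 2 Graphical VARMA Models

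### 2.1 Graph Notations

Let $G$ be an undirected graph on $V=\{1,\ldots,k\}$ with $e$ edges. We write $a\sim b$ if $a$ and $b$ are adjacent *or equal*, and put $cl(a)=\{b:b\sim a\}$.

A *biclique* is a pair $(U,W)$ of non-empty, possibly overlapping, subsets of $V$ with $a\sim b$ for all $a\in U$ and $b\in W$. It is *maximal* if neither set can be enlarged. Let $\beta(G)$ be the largest value of $|U|+|W|$. If $\Delta$ is the maximal degree, then $\Delta+2\le\beta(G)\le2\Delta+2$.

A numbering of the vertices is *strong* if
$$a\le c,\quad b\le d,\quad a\sim b,\quad a\sim d,\quad c\sim b\quad\Longrightarrow\quad c\sim d. \tag{1}$$
The graph is *strongly chordal* if it has a strong numbering. Taking $b=a$ shows that such a graph is decomposable. Trees and interval graphs are strongly chordal.

Farber (1983) proves that $G$ fails to be strongly chordal if and only if, for some $m\ge3$, there are distinct vertices $a_1,\ldots,a_m$ and distinct vertices $b_1,\ldots,b_m$ with
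$$a_i\sim b_j\iff j\in\{i,i+1\}\pmod m. \tag{2}$$
The smallest decomposable example is a triangle with a further triangle attached to each side.

### 2.2 Partial Correlation Graphs of VARMA Processes

By a *VARMA process* we mean a real stationary $k$-variate series whose spectral matrix $f(\lambda)$ is rational in $z=e^{i\lambda}$, finite and positive definite at all frequencies. We identify the process with its inverse spectrum
$$K(z)=\{2\pi f(\lambda)\}^{-1}=K_0+H(z)+H(1/z)^\top,\qquad H(z)=\sum_{h\ge1}K_hz^{-h}. \tag{3}$$
Here $K_0$ is symmetric, and $H$ is rational with its poles inside the unit circle. Convergence of processes means uniform convergence of $K$ on the circle.

The McMillan degree $\delta(H)$ is the rank of the block Hankel matrix $(K_{i+j-1})_{i,j\ge1}$. We use the same notation for submatrices of $H$, and call $n=\delta(H)$ the *order* of the process. Since inversion preserves the McMillan degree of a rational matrix, $n$ is also the rank of the Hankel matrix of the autocovariances. It is thus the usual state dimension, and it cannot increase under marginalisation.

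We need two standard facts (Hannan & Deistler, 1988, Ch. 2).

* A process of order $n$ has a *minimal realisation* $H(z)=C(zI-A)^{-1}B$ with $A$ of size $n\times n$, unique up to a change of basis.
* The processes of order $n$ form an analytic manifold, on which minimal realisations can be chosen locally as analytic functions of $K_1,\ldots,K_{2n}$.

We write $C_a$ for a row of $C$ and $B_b$ for a column of $B$. The eigenvalues of $A$ are the moving-average roots, or simply the *roots*.

The partial spectral coherency of $a$ and $b$ given the other components is $-K_{ab}/(K_{aa}K_{bb})^{1/2}$ (Dahlhaus, 2000). The *graphical VARMA model* is therefore
$$\mathcal M(G,n)=\{K\text{ of order }n:\ K_{ab}\equiv0\text{ whenever }a\not\sim b\}.$$
Equivalently, both $K_0$ and $H$ vanish at these positions.

These models respect collapsibility. Suppose that $G$ is collapsible onto a subset. Then the corresponding subprocesses of its models of order at most $n$ are exactly the processes of order at most $n$ on the induced subgraph. One inclusion is Proposition 2 of Fried & Didelez (2003), and the other follows by adjoining independent white noise.

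If the roots $\alpha_1,\ldots,\alpha_n$ are distinct, then
$$H(z)=\sum_{j=1}^n\frac{u_jw_j^\top}{z-\alpha_j} \tag{4}$$
with nonzero, possibly complex, vectors $u_j,w_j$. Each residue vanishes wherever $H$ does. Hence the supports $(U_j,W_j)$ of $u_j$ and $w_j$ form a biclique, which we call the *type* of the root.

As a running example take the path with edges $(1,3)$ and $(2,3)$. For $n=1$ the restrictions on $H=uw^\top/(z-\alpha)$ are $u(1)w(2)=u(2)w(1)=0$. Already this model is a union of four families, belonging to the maximal bicliques $(\{1,3\},\{1,3\})$, $(\{2,3\},\{2,3\})$, $(\{3\},V)$ and $(V,\{3\})$.

## 3 Parametrisation of Graphical VARMA Models

### 3.1 An Echelon Form

We first construct a canonical form for unrestricted processes.

A polynomial matrix is a *Hermite matrix* if it is upper triangular with monic diagonal, and each off-diagonal entry has lower degree than the diagonal entry of its row. Every submodule of finite codimension in the column module $\mathbb R[z]^k$ equals $S\,\mathbb R[z]^k$ for exactly one Hermite matrix $S$, and its codimension is $\deg\det S$ (Kailath, 1980, Ch. 6). We write $[\,\cdot\,]_-$ for the strictly proper part of a rational function, and $H_a$ for row $a$ of $H$.

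Let $\nu=(n_{ab})$ be a $k\times k$ array of non-negative integers. An *echelon parameter* $\theta$ with *indices* $\nu$ consists of

* a symmetric matrix $K_0$;
* Hermite matrices $S_1,\ldots,S_k$ with $\deg(S_a)_{bb}=n_{ab}$;
* polynomial rows $N_1,\ldots,N_k$ with $\deg(N_a)_b<n_{1b}+\cdots+n_{ab}$.

It defines $K$ through (3) and
$$Q_a=S_1\cdots S_a,\qquad H_a=[N_aQ_a^{-1}]_-\,. \tag{5}$$
We call $\theta$ *admissible* if the zeros of all $(S_a)_{bb}$ lie inside the unit circle, $K$ is positive definite on the circle, and for each $a$ the first $a$ rows of $H$ have McMillan degree $\deg\det Q_a$.

PROPOSITION 1 (echelon form). *Every VARMA process arises from exactly one array $\nu$ and one admissible $\theta$. Its roots are the zeros of the polynomials $(S_a)_{bb}$, and the upper left $a\times b$ submatrix of $H$ has McMillan degree*
$$\sum_{c\le a}\sum_{d\le b}n_{cd}. \tag{6}$$
*For fixed $\nu$ the admissible parameters form an open set. On this set $\theta\mapsto K$ is rational, has injective derivative, and is a homeomorphism onto its image.*

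*Proof.* Given $H$, put
$$\mathcal D_a=\{x\in\mathbb R[z]^k:\ H_1x,\ldots,H_ax\text{ are polynomials}\}.$$
This is the kernel of the Hankel operator of the first $a$ rows, so its codimension is their McMillan degree. Set $Q_0=I$, and let $S_a$ be the Hermite matrix of the module
$$\{x:\ H_aQ_{a-1}x\text{ is a polynomial}\}. \tag{7}$$
By induction, $\mathcal D_a=Q_a\mathbb R[z]^k$.

The row $H_aQ_a$ is polynomial. For $b=1,\ldots,k$ in turn, subtract a polynomial multiple of row $b$ of $Q_a$ so that entry $b$ has lower degree than $(Q_a)_{bb}$. Call the result $N_a$. By triangularity it is the only row with these degree bounds that is congruent to $H_aQ_a$ modulo the rows of $Q_a$. This gives (5).

The quotient $\mathbb R[z]^k/\mathcal D_k$, with multiplication by $z$, is a minimal state space. Hence the roots are the zeros of $\det Q_k$, and $\theta$ is admissible. The elements of $\mathcal D_a$ supported on the first $b$ coordinates are generated by the first $b$ columns of $Q_a$, which proves (6).

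Conversely, start from any echelon parameter. Then (5) gives $Q_a\mathbb R[z]^k\subseteq\mathcal D_a$. If $\theta$ is admissible, the codimensions agree and equality holds. So $S_a$ and $N_a$ are the objects constructed above, which proves uniqueness. The inclusion also shows that the last admissibility condition asks certain ranks to attain their upper bounds. All three conditions are therefore open. The map $\theta\mapsto K$ is rational because all divisions are by monic polynomials.

It remains to invert the map locally. Column $b$ of $S_a$ solves $[H_aQ_{a-1}x]_-=0$ among the vectors with $x_b$ monic of degree $n_{ab}$, $\deg x_d<n_{ad}$ for $d<b$, and $x_d=0$ for $d>b$. It is the only solution. Indeed, the last nonzero entry of a difference of two solutions would be a multiple of the corresponding diagonal entry of $S_a$, but of lower degree.

This linear system thus has full column rank. Its coefficients are polynomials in the $K_h$ and in the coefficients of $Q_{a-1}$. Apply Cramer's rule to a nonsingular square subsystem, successively for $a=1,\ldots,k$, and then carry out the reduction that defines $N_a$. Near any given process, this expresses $\theta$ as a smooth function of finitely many $K_h$, valid for all processes with indices $\nu$. The last two assertions follow. □

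### 3.2 Strongly Chordal Graphs

We say that an echelon parameter *has the zeros of $G$* if, for every $a$,
$$\begin{gathered}(K_0)_{ab}=0\ \text{ and }\ (N_a)_b=0\quad\text{for }b\notin cl(a),\\ S_a\text{ agrees with the identity matrix outside }cl(a)\times cl(a).\end{gathered} \tag{8}$$
The moving-average operator $Q_k$ is then a cascade of $k$ filters, each acting on the closure of one vertex.

There is also a notion that does not depend on our canonical form. A realisation is *structural* for $G$ if, whenever $a\not\sim b$, every single product
$$C_{ai_1}A_{i_1i_2}\cdots A_{i_{r-1}i_r}B_{i_rb},\qquad r\ge1, \tag{9}$$
vanishes. The zeros of $H$ are then forced by the zeros of $A$, $B$ and $C$, whatever the values of their other entries.

THEOREM 1 (characterisation). *The following statements about a graph $G$ are equivalent.*

*(a) $G$ is strongly chordal.*

*(b) For some numbering of the vertices, a VARMA process obeys $G$ if and only if its echelon parameter has the zeros of $G$.*

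*(c) For every $n$, each process in $\mathcal M(G,n)$ has a minimal realisation that is structural for $G$.*

*(d) For every $n$, the processes with distinct roots are dense in $\mathcal M(G,n)$.*

*Any strong numbering can be used in (b).*

*Proof.* **(a) implies (b).** Take a strong numbering, and let $L_c$ be the space of rational rows supported on $cl(c)$. We claim that
$$L_cS_a=L_c\quad\text{whenever }a\le c\text{ and }S_a\text{ satisfies (8)}. \tag{10}$$
Let $b\sim c$. If $b\not\sim a$, then row $b$ of $S_a$ is the $b$th unit vector. If $b\sim a$, its nonzero entries lie in columns $d\ge b$ with $d\sim a$, and (1) gives $d\sim c$. Thus $L_cS_a\subseteq L_c$. Equality holds because $S_a$ is nonsingular over $\mathbb R(z)$.

If (8) holds, then $N_aQ_a^{-1}\in L_a$ by (10). Hence $H_a\in L_a$, and the process obeys $G$.

Conversely, let the process obey $G$, so that $K_0$ has the required zeros. Suppose that $S_1,\ldots,S_{a-1}$ satisfy (8). By (10), $H_aQ_{a-1}\in L_a$, so the condition in (7) involves only the coordinates in $cl(a)$. Take the Hermite matrix for these coordinates and extend it by the identity. The result is a Hermite matrix generating (7), and by uniqueness it is $S_a$. Thus $S_a$ satisfies (8).

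Now $H_aQ_a\in L_a$, and by (10) row $b$ of $Q_a$ lies in $L_a$ for every $b\in cl(a)$. The reduction defining $N_a$ uses row $b$ only when the current $b$th entry is nonzero. It therefore never leaves $L_a$, and $N_a\in L_a$.

**(a) implies (c).** Take a strong numbering and a minimal realisation. Let $R_b$ be the smallest $A$-invariant subspace containing $B_b$, and $O_a$ the largest one annihilated by $C_a$. Since $C_aA^jB_b=0$ for all $j\ge0$ when $a\not\sim b$, we have $R_b\subseteq O_a$ for these pairs.

We prove the following claim by downward induction on $a$.

> Let $R_b$ $(b\in V)$ and $O_c$ $(c\ge a)$ be invariant subspaces of an operator on a finite-dimensional space, with $R_b\subseteq O_c$ for $c\not\sim b$. Then there are invariant subspaces $Y_b\supseteq R_b$ with $Y_b\subseteq O_c$ for $c\not\sim b$, and a basis such that each $Y_b$ is spanned by basis vectors.

For $a=k+1$, let every $Y_b$ be the whole space. For the inductive step put
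$$F_b=\sum_{d\le b,\ d\sim a}R_d\qquad(b\sim a).$$
If $c>a$ and $c\not\sim b$, then (1) shows that $c\not\sim d$ for every $d$ in this sum. Hence $F_b\subseteq O_c$.

Apply the induction hypothesis inside $O_a$. Use the subspaces $O_c\cap O_a$ for $c>a$, keep $R_b$ for $b\not\sim a$, and replace $R_b$ by $F_b\cap O_a$ for $b\sim a$. This gives subspaces $\tilde Y_b$ and a basis of $O_a$. Define
$$Y_b=\tilde Y_b\quad(b\not\sim a),\qquad Y_b=F_b+\sum_{d\le b,\ d\sim a}\tilde Y_d\quad(b\sim a).$$
These subspaces are invariant and contain $R_b$. They satisfy the required inclusions, again by (1).

The $F_b$ form an increasing chain. Going up the chain, extend the basis of $O_a$ to one of $O_a+F_b$ by vectors from $F_b$, and finally extend it to the whole space. Since $F_b\cap O_a\subseteq\tilde Y_b$, the space $Y_b$ for $b\sim a$ is spanned by the basis vectors of the $\tilde Y_d$ in its definition and the new vectors chosen up to stage $b$. This proves the claim.

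Use the basis obtained for $a=1$. Suppose that $a\not\sim b$ and that the factors from $A$ and $B$ in (9) are nonzero. Then the basis vectors $i_r,\ldots,i_1$ belong successively to $Y_b$. As $Y_b\subseteq O_a$, we get $C_{ai_1}=0$.

**(b) implies (d).** Perturb the non-leading coefficients of the polynomials $(S_a)_{bb}$ so that all their zeros become distinct. This preserves (8), and a small perturbation preserves admissibility.

**(c) implies (d).** A realisation remains structural if the diagonal of $A$ is changed, since deleting the diagonal factors from a product (9) leaves another such product. As a polynomial in the diagonal entries, the discriminant of the characteristic polynomial of $A$ is not identically zero, as is seen by taking them far apart. So arbitrarily small changes make the roots distinct. Minimality, stability and positivity are open conditions.

**(d) implies (a).** Suppose that $G$ is not strongly chordal, and take vertices as in (2). Let $R$ have entries $1$ at $(a_i,b_i)$, entries $-1$ at $(a_i,b_{i+1})$, and zeros elsewhere. It has rank $m-1$. With $H=R/z$ and $K_0$ a large multiple of the identity we obtain a process in $\mathcal M(G,m-1)$.

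Any process of this model with distinct roots has $K_1=\sum_{j=1}^{m-1}u_jw_j^\top$, each term being supported on a biclique. By (2), a biclique contains at most two of the $2m$ positions at which $R$ is nonzero. Hence $K_1$ vanishes at one of these positions, and such processes cannot converge to the one constructed. □

The theorem yields a complete description of the model. Let $\mathcal M(G,\nu)$ be the set of processes that obey $G$ and have indices $\nu$. For $a\sim b$ put
$$U_{ab}=\{c\ge a:c\sim b\},\qquad W_{ab}=\{d\ge b:d\sim a\}.$$

COROLLARY 1 (number of parameters). *Let $G$ carry a strong numbering. Then $\mathcal M(G,n)$ is the disjoint union of the sets $\mathcal M(G,\nu)$ over all arrays with sum $n$ and with $n_{ab}=0$ for $a\not\sim b$. Each of them is parametrised one-to-one by a non-empty open set of dimension*
$$p(G,\nu)=k+e+\sum_{a\sim b}n_{ab}\,(|U_{ab}|+|W_{ab}|), \tag{11}$$
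*where the sum is over ordered pairs. In particular,*
$$\dim\mathcal M(G,n)=k+e+n\,\beta(G).$$

*Proof.* Under (8), the matrix $K_0$ has $k+e$ free entries, and row $b$ of $S_a$ has $n_{ab}|W_{ab}|$ free coefficients. The index $n_{ab}$ also contributes $n_{ab}$ coefficients to $(N_c)_b$ for each $c\in U_{ab}$. This gives (11).

Every array occurs. Give $H_{ab}$ exactly $n_{ab}$ simple poles, with all poles distinct, take $K_0$ large, and use (6).

Finally, $(U_{ab},W_{ab})$ is a biclique by (1). Any biclique $(U,W)$ is contained in the one with $a=\min U$ and $b=\min W$. So the maximum of (11) is as stated. □

In the running example, (8) says that $(K_0)_{12}=0$, $N_1=(*,0,*)$, $N_2=(0,*,*)$ and
$$S_1=\begin{pmatrix}*&0&*\\0&1&0\\0&0&*\end{pmatrix},\qquad S_2=\begin{pmatrix}1&0&0\\0&*&*\\0&0&*\end{pmatrix},$$
while $S_3$ and $N_3$ are unrestricted. The model has dimension $5+4n$, against $6+6n$ for the complete graph.

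### 3.3 Decomposable Graphs

Theorem 1 leaves room for the hope that other decomposable graphs have canonical forms of a different kind. We now rule this out in general.

A *rational family* is the image of a continuous map $\theta\mapsto K_\theta$, defined on an open subset of a Euclidean space, such that $K_\theta(z)$ is rational in $\theta$ for each $z$ on the unit circle. This includes our echelon form. It also includes any family of stable and invertible VARMA or state-space equations whose coefficients are rational functions of free parameters.

THEOREM 2 (universality). *Let $Z\subseteq\mathbb R^m$ be the common zero set of finitely many polynomials with integer coefficients. There are a decomposable graph $G$ and a relatively open set $\mathcal O\subseteq\mathcal M(G,3)$ that is homeomorphic to an open subset of $Z\times\mathbb R^r$, for some $r$. The induced map $\varphi:\mathcal O\to Z$ is onto, and is a rational function of $K(1)$ and $K(-1)$.*

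*In particular, for some decomposable graph $G$, the model $\mathcal M(G,3)$ is not a union of countably many rational families.*

*Proof.* We first encode $Z$ by points and lines of the real projective plane. The *frame* consists of the points $(0,0)$ and $(1,1)$ and the points at infinity of the two axes. Its six joins are the two axes, the diagonal, the lines $x=1$ and $y=1$, and the line at infinity. Represent a number $s$ by the point $(s,0)$. Then $0$ and $1$ are available from the frame.

From $s$, $t$ and $u$ we construct $st+u$ as follows.

1. Using verticals, horizontals and the diagonal, construct $(1,s)$ and $(0,u)$.
2. Join $(0,0)$ to $(1,s)$, and join the point at infinity of this line to $(0,u)$. This gives the line $y=sx+u$.
3. Intersect it with the vertical through $(t,0)$. Return to the first axis by a horizontal, the diagonal and a vertical.

For all real $s,t,u$, each step joins two distinct points or intersects two distinct lines.

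Write the equations of $Z$ as $g=\tilde g$, with non-negative integer coefficients on both sides. Starting from *input points* $(x_i,0)$, construct the point $(g(x),0)$ and the vertical through $(\tilde g(x),0)$ for each equation. Give every object its own label, and let $P$ and $L$ be the sets of point labels and line labels. We *impose* the following incidences:

* each constructed object with the two objects that define it;
* each input with the first axis;
* for each equation, the point and the vertical just described.

Consider any assignment of points and lines to the labels in which the frame is in general position and no input lies on the line labelled as the line at infinity. It satisfies the imposed incidences if and only if, after the frame is moved to its standard position, it is the configuration constructed from some $x\in Z$.

Define $G$ on $P\cup L$ as follows. The set $P$ is complete, there are no edges within $L$, and $\ell\in L$ is adjacent to $b\in P$ unless their incidence is imposed. Each vertex of $L$ has a complete boundary, so $G$ is decomposable.

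Let $\mathcal O$ consist of the processes in $\mathcal M(G,3)$ whose minimal realisations have three properties. The rows $C_\ell$ $(\ell\in L)$ and columns $B_b$ $(b\in P)$ are nonzero. The four frame columns are in general position. Finally, $C_\infty B_b\ne0$ for the inputs $b$, where $\infty$ labels the line at infinity. These conditions are open and do not depend on the basis.

Regard $C_\ell$ and $B_b$ as homogeneous coordinates. The equations $C_\ell A^jB_b=0$ hold for every imposed incidence. For $j=0$ they say that we have the configuration of some $x\in Z$. A frame point lies on three distinct joins, so the equations for $j=1$ make its column an eigenvector of $A$. Four eigenvectors in general position force $A=\alpha I$.

For $\ell\in L$, the column $B_\ell$ is annihilated by all other rows indexed by $L$. No point lies on five of the six joins of the frame, so $B_\ell=0$. Conversely, these conditions imply all the restrictions that $G$ places on $H$.

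Fix the basis by putting the frame in standard position and normalising its first column. A process in $\mathcal O$ is then described uniquely by $x\in Z$, the root $\alpha$, the nonzero scale factors of the other points and lines, the rows $C_b$ $(b\in P)$, and the free entries of $K_0$. This description is continuous in both directions. The remaining requirements, $|\alpha|<1$ and positivity, are open. They can be met for every $x\in Z$ by taking $K_0$ large.

Put $D=K(1)-K(-1)$. As $B_\ell=0$, we have $D_{\ell b}=2C_\ell B_b/(1-\alpha^2)$ for $\ell\in L$ and $b\in P$. Let $y$ label the second axis, $q$ the point $(1,1)$, and $b_i$ the $i$th input. Then
$$x_i=\frac{D_{yb_i}D_{\infty q}}{D_{\infty b_i}D_{yq}},$$
and the denominator does not vanish on $\mathcal O$. This proves the first assertion.

For the second take $Z=\{x_1^3+x_2^3=1\}$. In a rational family contained in $\mathcal M(G,3)$, the set of $\theta$ with $K_\theta\in\mathcal O$ is open. If it is non-empty, then $\varphi(K_\theta)$ is a pair of rational functions satisfying the equation of $Z$. This curve has genus one, so both functions are constant. Countably many families therefore reach only countably many points of $Z$, whereas $\varphi$ is onto. □

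## 4 Selection of Graphical VARMA Models

### 4.1 Deviances

Theorem 2 shows that the local geometry of a model can be that of any real algebraic set defined over the integers. There is nevertheless a well-behaved part for every graph. Call a process in $\mathcal M(G,n)$ *nondegenerate* if its roots are distinct and all their types are maximal bicliques of $G$.

Let $G'\supseteq G$ have the same vertices and $e'$ edges, and write $\sim'$ for its relation. For a biclique $(U,W)$ of $G$ put
$$U'=\{a:a\sim'b\text{ for all }b\in W\},\qquad W'=\{b:a\sim'b\text{ for all }a\in U\}.$$

PROPOSITION 2 (nondegenerate processes). *The nondegenerate processes are open in $\mathcal M(G,n)$. They are dense for every $n$ if and only if $G$ is strongly chordal.*

*Suppose that the endpoints of the edges added in $G'$ form a complete set in $G'$. Then, near a nondegenerate process of $\mathcal M(G,n)$, there are analytic coordinates in which both $\mathcal M(G,n)$ and $\mathcal M(G',n)$ are coordinate subspaces. Their dimensions differ by*
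$$e'-e+\sum_{j=1}^n\big(|U_j'|-|U_j|+|W_j'|-|W_j|\big). \tag{12}$$

*Proof.* Near a process with distinct roots, every process of order $n$ has the form (4). Normalise one nonzero entry of each $w_j$ to one. Then $K_0$, the $\alpha_j$ and the other entries of $u_j,w_j$ are analytic coordinates. For a conjugate pair of roots we use the real and imaginary parts of one member.

Nonzero entries stay nonzero nearby. So a nearby process obeys a graph if and only if $K_0$ does and each type is a biclique of that graph, necessarily containing $(U_j,W_j)$. This proves openness. Any type can be enlarged to a maximal biclique by a small perturbation, so the density statement follows from Theorem 1(d).

Now let $(U,W)$ be maximal in $G$. Every biclique of $G'$ containing it lies within $(U',W')$. By maximality, the vertices of $U'\setminus U$ and $W'\setminus W$ are endpoints of added edges, so any two of them are equal or adjacent in $G'$. Hence $(U',W')$ is itself a biclique of $G'$.

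Locally, then, $\mathcal M(G',n)$ is defined by the zeros of $K_0$ and by the vanishing of $u_j$ outside $U_j'$ and of $w_j$ outside $W_j'$. The same holds for $G$ with $(U_j,W_j)$. Counting coordinates gives (12). □

The condition on $G'$ holds when $G'$ is complete and when a single edge is added.

For the rest of this section, the series is Gaussian with mean zero and known order $n$, and is observed at times $1,\ldots,T$. With $d(\lambda)=\sum_tX(t)e^{-i\lambda t}$, the Whittle log-likelihood is
$$\ell_T(K)=\frac1{4\pi}\int_{-\pi}^{\pi}\big\{T\log\det K(e^{i\lambda})-d(\lambda)^*K(e^{i\lambda})d(\lambda)\big\}\,d\lambda .$$
All maximisations are restricted to processes with $\epsilon I\le K\le\epsilon^{-1}I$ and with roots of modulus at most $1-\epsilon$. Here $\epsilon>0$ is fixed, and the true process satisfies the bounds strictly. The *deviance* of $\mathcal S$ within $\mathcal S'$ is $2(\sup_{\mathcal S'}\ell_T-\sup_{\mathcal S}\ell_T)$.

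THEOREM 3 (estimation and deviance). *Under these assumptions, let the true process belong to $\mathcal M(G,n)$, and let $G\subseteq G'$.*

*(a) Suppose that the numbering is strong for both graphs, and let $\nu$ be the true indices. The maximum likelihood estimate in $\mathcal M(G,\nu)$ is asymptotically normal, with the inverse Fisher information as covariance. The deviance of $\mathcal M(G,\nu)$ within $\mathcal M(G',\nu)$ is asymptotically chi-squared with $p(G',\nu)-p(G,\nu)$ degrees of freedom.*

*(b) Let $G$ be arbitrary, let the true process be nondegenerate for $G$, and let $G'$ be as in Proposition 2. The deviance of $\mathcal M(G,n)$ within $\mathcal M(G',n)$ is asymptotically chi-squared with the degrees of freedom (12).*

*The indices in (a) and the types in (b) can be estimated consistently.*

*Proof.* In both cases a neighbourhood of the true process in the larger model has an analytic parametrisation that is a homeomorphism with injective derivative. The smaller model is obtained by setting some coordinates to zero. For (a) this is Proposition 1 together with Theorem 1, and for (b) it is Proposition 2. The classical argument (Dunsmuir & Hannan, 1976) now applies, and we recall its steps.

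The $\epsilon$-bounds make the $K_h$ decay geometrically, uniformly over the processes considered. Hence $\ell_T/T$ converges uniformly in probability. The limit falls short of its value at the true process by at least a constant times the squared $L^2$ distance from it. With uniform geometric decay, $L^2$ convergence implies uniform convergence. So, with probability tending to one, the suprema are attained in any prescribed coordinate neighbourhood.

The score divided by $T^{1/2}$ is a geometrically weighted sum of normalised sample autocovariances. It converges in law to $N(0,J)$, where
$$J_{rs}=\frac1{4\pi}\int_{-\pi}^{\pi}\operatorname{tr}(K^{-1}\partial_rK\,K^{-1}\partial_sK)\,d\lambda .$$
The Hessian divided by $-T$ converges locally uniformly to a continuous limit, which equals $J$ at the true parameter. The matrix $J$ is positive definite because the derivative of the parametrisation is injective. A second-order Taylor expansion gives the normal and chi-squared limits.

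The same argument shows that the unrestricted estimate of order $n$ is $T^{1/2}$-consistent. The degree (6) is the rank of the Hankel matrix with $n\times n$ blocks formed from the upper left $a\times b$ parts of $K_1,\ldots,K_{2n-1}$. Counting the singular values of its estimate that exceed $T^{-1/4}$ recovers this rank, and hence $\nu$, with probability tending to one. In (b), the estimate under $G$ has the true types with probability tending to one, by the proof of Proposition 2. □

Part (a) needs no genericity assumption. It covers repeated roots, and in particular pure autoregressions.

### 4.2 Selection Strategy

Two graphs $G\subset G'$ with a common strong numbering are linked by single-edge steps that keep the numbering strong. To see this, add the missing edges $(a,b)$ in order of decreasing $a+b$. Suppose that (1) failed at some stage. The missing pair $(c,d)$ would be an edge of $G'$ not yet added. Since $G$ satisfies (1), one of the other three pairs would be an edge already added. But that pair has a smaller sum than $c+d$, a contradiction.

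Every numbering is strong for the complete graph. So any strongly chordal graph can be checked by backward elimination, as follows.

1. Choose a strong numbering, fit the unrestricted model, and estimate the indices.
2. Delete the edges to be tested in order of increasing $a+b$. If $n_{ab}$ or $n_{ba}$ is estimated to be positive, the edge must be kept.
3. Otherwise refit with the additional zeros (8), and refer the deviance to the distribution in Theorem 3(a).

For fixed $S_1,\ldots,S_k$, the matrix $K$ is linear in $K_0,N_1,\ldots,N_k$. The log-likelihood is thus concave in these parameters, and only the moving-average filters enter non-concavely.

## 5 Application to a Haemodynamic Graph

We illustrate the parameter counts with the final graph described by Fried & Didelez (2003) for an intensive care patient. No data are reanalysed here.

The three blood pressures $APM$, $PAPM$ and $CVP$ form a clique $C$ together with the temperature. The heart rate $HR$ is adjacent only to $APM$, and $SpO2$ is isolated. Thus $k=6$ and $e=7$. Any numbering that begins with $SpO2$, $HR$ and ends with $APM$ is strong.

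Put $J=\{HR,APM\}$ and $F=C\cup J$. There are five maximal bicliques.

| Type of root | Parameters per root | Increase when $(HR,PAPM)$ is added |
|---|---|---|
| $(C,C)$ | 8 | 0 |
| $(\{APM\},F)$ | 6 | 1 |
| $(F,\{APM\})$ | 6 | 1 |
| $(J,J)$ | 4 | 2 |
| $(\{SpO2\},\{SpO2\})$ | 2 | 0 |

The model of order $n$ has dimension $13+8n$, and the saturated model has dimension $21+12n$. The representation with a scalar moving-average polynomial of degree $n$ uses $13+21n$ parameters, which is more than the saturated model of order $n$. For $n=12$ the three numbers are $109$, $165$ and $265$.

At a nondegenerate process, the deviance for the edge $(HR,PAPM)$ has one degree of freedom plus the sum of the last column over the roots. Depending on the process, this number lies anywhere between $1$ and $2n+1$. In contrast to the case of independent observations, the degrees of freedom cannot be read from the two graphs alone.

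## 6 Conclusion

For VARMA processes of given order, the graphs whose restrictions always reduce to zeros in a minimal state-space form of the inverse spectrum are exactly the strongly chordal ones. For these graphs we have given a canonical form, a dimension formula, and a likelihood theory that applies at every Gaussian process once its indices are fixed or estimated. For decomposable graphs in general, no rational parametrisation exists.

Some questions remain. Theorem 2 exhibits decomposable graphs without a rational parametrisation, but does not determine all of them. The limits in Theorem 3 are pointwise, with $k$ and $n$ fixed. At degenerate processes, the deviance between the full models of order $n$ is governed by tangent cones (Drton, 2009), which we have not computed.

REFERENCES

AVVENTI, E., LINDQUIST, A. & WAHLBERG, B. (2013). ARMA identification of graphical models. *IEEE Trans. Automat. Control* **58**, 1167–1178.

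BACH, F.R. & JORDAN, M.I. (2004). Learning graphical models for stationary time series. *IEEE Trans. Signal Process.* **52**, 2189–2199.

BOEGE, T. (2022). *The Gaussian Conditional Independence Inference Problem.* Ph.D. thesis, University of Magdeburg.

BRILLINGER, D.R. (1996). Remarks concerning graphical models for time series and point processes. *Revista de Econometria* **16**, 1–23.

DAHLHAUS, R. (2000). Graphical interaction models for multivariate time series. *Metrika* **51**, 157–172.

DRTON, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* **37**, 979–1012.

DUNSMUIR, W. & HANNAN, E.J. (1976). Vector linear time series models. *Adv. Appl. Prob.* **8**, 339–364.

EICHLER, M. (2008). Testing nonparametric and semiparametric hypotheses in vector stationary processes. *J. Mult. Anal.* **99**, 968–1009.

FARBER, M. (1983). Characterizations of strongly chordal graphs. *Discrete Math.* **43**, 173–189.

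FRIED, R. & DIDELEZ, V. (2003). Decomposability and selection of graphical models for multivariate time series. *Biometrika* **90**, 251–267.

GOLUMBIC, M.C. & GOSS, C.F. (1978). Perfect elimination and chordal bipartite graphs. *J. Graph Theory* **2**, 155–163.

HANNAN, E.J. & DEISTLER, M. (1988). *The Statistical Theory of Linear Systems.* New York: Wiley.

JOHNSON, C.R. & MILLER, J. (1997). Rank decomposition under combinatorial constraints. *Linear Algebra Appl.* **251**, 97–104.

KAILATH, T. (1980). *Linear Systems.* Englewood Cliffs: Prentice-Hall.

MATSUDA, Y. (2006). A test statistic for graphical modelling of multivariate time series. *Biometrika* **93**, 399–409.

MNËV, N.E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Mathematics 1346, pp. 527–543. Berlin: Springer.

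SONGSIRI, J., DAHL, J. & VANDENBERGHE, L. (2010). Graphical models of autoregressive processes. In *Convex Optimization in Signal Processing and Communications*, Ed. D.P. Palomar and Y.C. Eldar, pp. 89–116. Cambridge University Press.

WERMUTH, N. (1980). Linear recursive equations, covariance selection, and path analysis. *J. Am. Statist. Assoc.* **75**, 963–972.

ZORZI, M. (2023). On the identification of ARMA graphical models. arXiv:2308.14384.
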